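# The probable value of small semidefinite relaxations for maximum independent set in sparse random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feige and Krauthgamer showed that on $G_{n,1/2}$ each round of the Lovász-Schrijver hierarchy lowers the bound on the independence number by a factor of about $\sqrt2$. We ask how much can be gained by an arbitrary semidefinite relaxation, and give a sharp answer for sparse random graphs. We allow any relaxation whose feasible region is fixed before the graph is seen, with the edges enforced by a penalty. For every $\epsilon>0$ there is $c>0$ such that the following holds when $np$ exceeds a sufficiently large constant. If the product of $n$, the size of the relaxation and the penalty is at most $\exp(cp^{-2/5})$, then the value of the relaxation on $G_{n,p}$ is almost surely at least $(2-\epsilon)\sqrt{n/p}$. Consequently, for $(\log n)/n\ll p\ll(\log n)^{-5/2}$, no relaxation of polynomial size and penalty improves on the Lovász theta function by a constant factor. The same lower bound holds, with exact edge constraints, for $cp^{-2/5}/\log n$ levels of the Lasserre and Lovász-Schrijver hierarchies.

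## 1 Introduction

Let $\alpha(G)$ denote the maximum size of an independent set in a graph $G$. The random graph $G_{n,p}$ has vertex set $[n]$, and each pair is an edge independently with probability $p$. An event holds *almost surely* if its probability tends to 1 as $n\to\infty$. The independence number of $G_{n,p}$ is almost surely $O(p^{-1}\log n)$. The upper bounds that are known to be efficiently certifiable are much weaker, unless the graph is very sparse or very dense. This paper is about whether a better convex relaxation can improve them.

**Lovász theta function.** The standard bound is the theta function $\vartheta(G)$ of [Lov79]. On $G_{n,p}$ with $C/n\le p\le 1/2$ it is of order $\sqrt{n/p}$ [Juh82, Coj05]. For $np\gg\log n$, an eigenvalue estimate gives
$$\vartheta(G_{n,p})\le(2+o(1))\sqrt{n/p}.\tag{1}$$
Sharp bounds for $p=1/2$ were recently obtained by Potechin and Xu [PX26].

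**Hierarchies of relaxations.** Lovász and Schrijver [LS91] defined a sequence $N_+^t(G)$ of increasingly tight relaxations. Feige and Krauthgamer [FK03] showed that its value on $G_{n,1/2}$ is roughly $\sqrt{n/2^t}$. They were looking for a tractable relaxation that is asymptotically better than the theta function, and their result rules out one family of candidates.

Later work concerns the stronger hierarchy of Lasserre [Las01], also called sum-of-squares. Barak et al. [BHK+19] proved a lower bound of $n^{1/2-o(1)}$ on $G_{n,1/2}$ for $o(\log n)$ levels. For average degree $d=np>\log^2n$, Jones et al. [JPR+21] obtained a lower bound of order $n/(\sqrt d\,t^{O(1)}\log n)$ at level $t$. For constant $t$ and large constant $d$, Kothari, Potechin and Xu [KPX24] obtained one of order $n/(\sqrt d\,t^4)$. These bounds leave open whether each additional level gains a factor over (1), as it does for $p=1/2$. They also do not apply to relaxations outside the hierarchy.

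**General relaxations.** Lee, Raghavendra and Steurer [LRS15] proved the first superpolynomial lower bounds for arbitrary semidefinite relaxations, and exponential bounds for constraint satisfaction problems are now known [KL26]. These results use specially constructed instances. For random instances, lower bounds for arbitrary *linear* relaxations were given by Braun, Fiorini and Pokutta [BFP16] and by Brown-Cohen and Raghavendra [BR19].

**Our results.** A *relaxation of size $r$* is a linear image $K$ of an affine section of the cone of $r\times r$ positive semidefinite matrices. It has coordinates $x_i$ for the vertices and $y_{ij}$ for the pairs, and it must contain the point $x=\mathbf 1_S$, $y_{ij}=x_ix_j$ for every $S\subseteq[n]$. It may depend on $n$ and $p$ in any way, but not on the graph. Given a *penalty* $\Lambda\ge1$, its value on a graph $G$ is
$$\operatorname{val}_\Lambda(K,G)=\sup_{(x,y)\in K}\Big(\sum_i x_i-\Lambda\sum_{ij\in E(G)}|y_{ij}|\Big).$$
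This is an upper bound on $\alpha(G)$. Our main result is that a small relaxation cannot do better than (1).

**Theorem 1.1.** *For every $0<\epsilon<1$ there are $c,d_0>0$ with the following property. Let $np\ge d_0$, let $K$ be a relaxation of size $r$, and suppose that $rn\Lambda\le\exp(cp^{-2/5})$. Then*
$$\operatorname{val}_\Lambda(K,G_{n,p})\ge(2-\epsilon)\sqrt{n/p}$$
*with probability at least $1-\exp(-cp^{-2/5})$.*

The bound (1) is attained by a relaxation of size $n+1$ with $\Lambda=1$ (Lemma 2.1). Hence, for $(\log n)/n\ll p\ll(\log n)^{-5/2}$, the best value achievable with polynomial size and penalty is $(2+o(1))\sqrt{n/p}$. For large constant average degree, the lower bound applies up to size $\exp(\Omega(n^{2/5}))$.

The permitted penalty is large enough to treat the hierarchies with their exact edge constraints.

**Theorem 1.2.** *For every $0<\epsilon<1$ there are $c,d_0>0$ such that if $np\ge d_0$ and $1\le t\le cp^{-2/5}/\log n$, then almost surely the $t$-th Lasserre relaxation and $N_+^t$ both have value at least $(2-\epsilon)\sqrt{n/p}$ on $G_{n,p}$.*

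In this range, Theorem 1.2 removes the losses in $t$ and $\log n$ from [JPR+21, KPX24], and its leading constant matches (1).

The proofs rest on a way of hiding an independent set of nearly the size in (1), so that no polynomial of low degree detects it.

**Theorem 1.3.** *For every $0<\epsilon<1$ there are $c,C,d_0>0$ such that if $d_0/n\le p\le c$, then there is a distribution $\mathcal P$ on graphs with $\alpha(G)\ge(2-\epsilon)\sqrt{n/p}$ that satisfies*
$$|\mathbb E_{\mathcal P}f|\le C\big(\mathbb E f(G_{n,p})^2\big)^{1/2}$$
*for every polynomial $f$ of degree at most $c/p$ in the edge indicators.*

**Limits of the results.** Theorem 1.1 requires $p=O((\log n)^{-5/2})$ and says nothing about $G_{n,1/2}$. Some such restriction is necessary, since for $p=1/2$ a constant number of rounds gains any constant factor [FK03]. We do not treat general relaxations with an infinite penalty. We also do not claim that the exponent $2/5$ is optimal. It cannot exceed 1, up to logarithmic factors, because size and penalty $\exp(O(p^{-1}\log^2n))$ suffice to certify the bound $\alpha(G)+1$ (see Section 2.2).

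**Methods.** A relaxation certifies its bound by a positive semidefinite matrix that depends on the graph. After averaging over a random deletion of a few edges, we approximate this matrix by a low-degree polynomial that is positive semidefinite on *every* graph. We then evaluate the approximate certificate on graphs from Theorem 1.3 and reach a contradiction. Approximating a factorization by low-degree squares is an idea of [LRS15]. Comparing a random and a planted distribution through low-degree polynomials goes back to [BHK+19, HKP+17].

A set planted in the usual way, with its degrees corrected, is exposed by cycle counts once its size exceeds $\sqrt{n/p}$. To gain the factor 2, we also reduce the variance of the number of neighbors that other vertices have in the set. This follows the spectral planting of [BKW20, BBK+21], where low-degree bounds are proved for Gaussian matrices and equitable partitions are proposed as the sparse analog. We give a version for $G_{n,p}$ in which the set is exactly independent.

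**Organization.** Section 2 defines the hierarchies and states three basic properties of relaxations. Section 3 derives Theorems 1.1–1.3 from an approximation theorem, proved in Section 3.1, and a planting theorem, proved in Section 3.2. Appendix A.1 proves the basic properties, and Appendix A.2 proves an analytic lemma.

**Preliminaries.** Let $\xi_e$ be the indicator of the edge $e$, and let $\chi_e=(\xi_e-p)/\sqrt{p(1-p)}$. We identify a graph $H$ with its set of edges. Thus $|H|$ is its number of edges, and $V(H)$ is its set of non-isolated vertices. The functions $\chi_H=\prod_{e\in H}\chi_e$ form an orthonormal basis for $G_{n,p}$. We write $f=\sum_H\hat f(H)\chi_H$, and $\|f\|_2$, $\|f\|_4$ for the norms with respect to the random graph under discussion. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite, and $\langle X,Y\rangle=\operatorname{tr}(XY)$.

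## 2 Semidefinite relaxations

### 2.1 Definitions

**The Lasserre hierarchy.** Given numbers $y_I$ for $I\subseteq[n]$, $|I|\le2t$, with $y_\emptyset=1$, let $M_t(y)=(y_{I\cup J})_{|I|,|J|\le t}$. Let $K_t$ be the projection of $\{y:M_t(y)\succeq0\}$ on the coordinates $x_i=y_{\{i\}}$ and $y_{ij}$. This is a relaxation of size at most $(n+1)^t$. The value of the $t$-th Lasserre relaxation is
$$\operatorname{las}_t(G)=\max\Big\{\sum_ix_i:(x,y)\in K_t,\ y_{ij}=0\text{ for all }ij\in E(G)\Big\}.$$
We use three known facts [Lau03]. First, $\operatorname{las}_1=\vartheta$. Second, $\operatorname{las}_t(G)=\alpha(G)$ for $t\ge\alpha(G)$. Third, the value of $N_+^t(G)$ is at least $\operatorname{las}_{t+1}(G)$.

**Linear objectives.** In the uniform model of [BFP16], one maximizes $\sum_ix_i-\sum_{ij\in E(G)}y_{ij}$ over $K$. This value is at least $\operatorname{val}_1(K,G)$, so Theorem 1.1 applies to it. The theorem applies in the same way to edge weights in $[-\Lambda,\Lambda]$ that are chosen after seeing $G$.

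### 2.2 Useful properties

The following three lemmas are proved in Appendix A.1.

**Lemma 2.1.** *If $np/\log n\to\infty$ and $p\le1/2$, then almost surely $\vartheta(G_{n,p})\le\operatorname{val}_1(K_1,G_{n,p})\le(2+o(1))\sqrt{n/p}$.*

**Lemma 2.2.** *For every graph $G$ and $\Lambda=n^2(n+1)^{4t}$, we have $\operatorname{val}_\Lambda(K_{2t},G)\le\operatorname{las}_t(G)+1$.*

Taking $t=O(p^{-1}\log n)$ in Lemma 2.2 gives the relaxation of value at most $\alpha(G)+1$ that was mentioned in the introduction. The next lemma combines the factorization theorem of [GPT13, FMP+15] with a rescaling as in [BDP15].

**Lemma 2.3.** *Let $K$ be a relaxation of size $r$, let $0\le\kappa\le n$, and let $\mathcal G=\{G:\operatorname{val}_\Lambda(K,G)\le\kappa\}$. There are numbers $\mu_e(G)\in[-\Lambda,\Lambda]$ and positive semidefinite matrices $X_S$, $B(G)$ of order at most $r+1$, with $B(G)\preceq I$ and $\operatorname{tr}X_S\le2(r+1)n^2\Lambda$, such that for all $S\subseteq[n]$ and all graphs $G$,*
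$$(\kappa-|S|)\,1_{\mathcal G}(G)+\sum_{e\subseteq S}\xi_e(G)\,\mu_e(G)=\langle X_S,B(G)\rangle.\tag{2}$$

## 3 Semidefinite relaxations in a random graph

For a function $f$ on graphs, let $T_sf(G)=\mathbb Ef(G')$, where $G'$ keeps each edge of $G$ independently with probability $e^{-s}$. We have $T_sT_{s'}=T_{s+s'}$. The operator $T_s$ preserves positive semidefiniteness and does not increase degrees. If $G$ is distributed as $G_{n,pe^s}$, then $G'$ is distributed as $G_{n,p}$, so $T_s$ is a contraction between the corresponding $L^2$ spaces. We only delete edges, because deletion keeps an independent set independent.

Below, $p_0>0$ is the absolute constant of Lemma 3.1.

**Theorem 3.1.** *Let $0<\delta<1$ and $pe^\delta\le p_0$. Let $m\ge1$ be an integer and $\ell=\lceil2m(60m/\delta)^{3/2}\rceil$. Let $B$ map graphs to $r\times r$ matrices with $0\preceq B\preceq I$. Then there is a matrix $\tilde B$ of polynomials of degree at most $2\ell$ that is positive semidefinite on every graph, such that each entry of $\tilde B-T_\delta B$ has $L^2$ norm at most $5r4^{-m}$ with respect to $G_{n,pe^\delta}$.*

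**Theorem 3.2.** *For every $0<\delta<1/10$ there are $c_0,C_0,d_0>0$ and a connected open set $\Omega\subseteq\mathbb C$ containing $[0,1]$ with the following property. Let $d_0/n\le p\le c_0$. For every $\theta\in[1-\delta,1]$ there is a distribution $\mathcal P_\theta$ on pairs $(S,G)$, where $S$ is independent in $G$ and $|S|\ge2(1-5\delta)\sqrt{n/p}$, such that every real polynomial $f$ of degree at most $c_0/p$ satisfies:*

*(i) $|\mathbb E_{\mathcal P_\theta}[a(S)f(G)]|\le C_0\max|a|\cdot\|f\|_2$ for every real function $a$.*

*(ii) There is a univariate polynomial $\varphi$ with $\varphi(0)=\mathbb Ef(G_{n,p})$ and $|\varphi|\le C_0\|f\|_2$ on $\Omega$, such that $|\varphi(\theta)-\mathbb E_{\mathcal P_\theta}f|\le C_0e^{-c_0/p}\|f\|_2$ for all $\theta\in[1-\delta,1]$.*

Theorem 1.3 is the case $a=1$ of (i), with $\delta=\epsilon/12$. Part (ii) is used to make the failure probability in Theorem 1.1 small.

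*Proof of Theorem 1.1.* Let $\delta=\epsilon/24$, $p'=pe^\delta$ and $\kappa=(2-\epsilon)\sqrt{n/p}$. We apply Theorem 3.2 with edge probability $p'$, and all norms refer to $G_{n,p'}$. By taking $c$ small we may assume that $p$ is below any given constant. The planted sets then satisfy $|S|\ge(2-\epsilon/2)\sqrt{n/p}\ge\kappa+1$.

Let $m$ be the largest integer for which the number $\ell$ of Theorem 3.1 satisfies $2\ell\le c_0/p'$. Then $m=\Theta(p^{-2/5})$, with constants that depend only on $\epsilon$.

Take $\mathcal G$, $\mu_e$, $X_S$ and $B$ from Lemma 2.3. We must show that $G_{n,p}$ is unlikely to lie in $\mathcal G$. Apply $T_\delta$ to both sides of (2), and approximate the terms as follows.

- Theorem 3.1 gives an approximation $\tilde B\succeq0$ of $T_\delta B$.
- Applied to the $1\times1$ matrix $1_{\mathcal G}$, it gives an approximation $g\ge0$ of $T_\delta1_{\mathcal G}$.
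- Let $\mu_e^+(G)=\mu_e(G\cup\{e\})$, which does not depend on $\xi_e$. Then $T_\delta(\xi_e\mu_e)=\xi_e\cdot e^{-\delta}T_\delta\mu_e^+$. By Lemma 3.1 below, some polynomial $h_e$ of degree at most $\ell$ is within $L^2$ distance $\Lambda4^{-m}$ of $e^{-\delta}T_\delta\mu_e^+$.

Define
$$R(S,G)=\langle X_S,\tilde B(G)\rangle+(|S|-\kappa)\,g(G)-\sum_{e\subseteq S}\xi_e(G)\,h_e(G).$$
For each $S$ this is a polynomial in $G$ of degree at most $2\ell$. By (2), its $L^2$ norm is at most $\eta=(rn\Lambda)^{O(1)}4^{-m}$.

The polynomials $R(S,\cdot)$ span a space of dimension $J\le(r+1)^2+1+n^2$. In an orthonormal basis $f_1,\dots,f_J$ of this space we have $R(S,G)=\sum_ja_j(S)f_j(G)$ with $|a_j|\le\eta$. Hence Theorem 3.2(i) gives
$$|\mathbb E_{\mathcal P_\theta}R|\le C_0J\eta\le2^{-m},$$
provided that $c$ is small enough.

On the other hand, consider a pair $(S,G)$ drawn from $\mathcal P_\theta$. The first term of $R$ is nonnegative, the second is at least $g(G)$, and the third vanishes because $S$ is independent. Therefore
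$$0\le\mathbb E_{\mathcal P_\theta}\,g\le2^{-m}\qquad\text{for all }\theta\in[1-\delta,1].$$

Let $\varphi$ be the polynomial that Theorem 3.2(ii) associates with $g$. Since $\|g\|_2\le2$, we have $|\varphi|\le2C_0$ on $\Omega$ and $|\varphi|\le2^{1-m}$ on the segment $[1-\delta,1]$. The two-constants theorem [Ran95] gives
$$|\varphi(0)|\le(2C_0)^{1-\omega}\,2^{(1-m)\omega}.$$
Here $\omega>0$ is the harmonic measure of the segment, seen from 0 in its complement in $\Omega$, and it depends only on $\delta$. Finally,
$$\mathbb P[G_{n,p}\in\mathcal G]=\mathbb E\,T_\delta1_{\mathcal G}(G_{n,p'})\le|\varphi(0)|+5\cdot4^{-m}.$$
This is at most $\exp(-cp^{-2/5})$ when $c$ is small enough. □

*Proof of Theorem 1.2.* Apply Theorem 1.1, with $\epsilon/2$, to $K_{2t+2}$ and $\Lambda=n^2(n+1)^{4t+4}$. Here $rn\Lambda=n^{O(t)}$. By Lemma 2.2, $\operatorname{las}_{t+1}(G_{n,p})\ge(2-\epsilon/2)\sqrt{n/p}-1$ almost surely. Both values in the theorem are at least $\operatorname{las}_{t+1}$. □

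### 3.1 Approximation by positive semidefinite polynomials

We need the following scalar approximation, which is proved in Appendix A.2.

**Lemma 3.1.** *There is an absolute constant $p_0>0$ with the following property. Let $0<s\le1$, $pe^s\le p_0$ and $|f|\le1$. For every integer $\ell\ge1$ there is a real polynomial $P$ of degree at most $\ell$ such that, with respect to $G_{n,pe^s}$,*
$$\|T_sf-P\|_4\le\exp\big(-\ell(s/60)^{3/2}\big).$$

We combine it with the classical device of repeatedly splitting an operator $0\preceq C\preceq I$ as $C^2+(C-C^2)$; see [RS55]. Used alone, this device doubles the degree at each step. Deleting a few edges between the steps keeps the degree bounded.

*Proof of Theorem 3.1.* Let $s=\delta/m$ and $T=T_s$. Set $B_0=B$, and for $j=1,\dots,m$ define
$$C_j=TB_{j-1},\qquad B_j=4(C_j-C_j^2).$$
By induction, $0\preceq C_j\preceq I$ and $0\preceq B_j\preceq I$. Since $TB_{j-1}=C_j^2+B_j/4$, we have
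$$T_\delta B=\sum_{j=1}^m4^{1-j}\,T^{m-j}(C_j^2)+4^{-m}B_m.$$

Apply Lemma 3.1 to the entries of $B_{j-1}$, which lie in $[-1,1]$. We obtain a symmetric matrix $P_j$ of polynomials of degree at most $\ell$, such that each entry of $C_j-P_j$ has $L^4$ norm at most $e^{-2m}\le4^{-m}$ with respect to $G_{n,pe^{js}}$. By the Cauchy–Schwarz inequality, each entry of $C_j^2-P_j^2$ has $L^2$ norm at most $3r4^{-m}$.

Let $\tilde B=\sum_j4^{1-j}T^{m-j}(P_j^2)$. It has degree at most $2\ell$, and it is positive semidefinite on every graph because each $P_j^2$ is. Since $T$ is a contraction, the error in each entry is at most $\frac43\cdot3r4^{-m}+4^{-m}\le5r4^{-m}$. □

### 3.2 Hiding an independent set

We prove Theorem 3.2 in four steps. We define the distribution, compute its Fourier coefficients, show that long paths contribute little, and sum over all graphs. Throughout, $C$ denotes a constant that depends only on $\delta$ and may change from line to line.

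**Parameters.** Let
$$M=\lceil1/\delta\rceil,\qquad\beta=1-\delta,\qquad\lambda=2\beta,\qquad\sigma=\sqrt{\frac p{1-p}},$$
$$q=\frac{\lambda}{(1+1/M)\,\sigma\sqrt n},\qquad k=\lceil qn/\beta\rceil,\qquad D=\lfloor c_0/p\rfloor.$$
We take $c_0\le\delta$. Then $qn\ge2(1-3\delta)\sqrt{n/p}$, $k=\Theta(\sqrt{n/p})$ and $D\le k$. By taking $d_0$ large we make $q$ small and $kp$ large.

Each vertex $v$ independently receives a *type* $z_v\in\{1,-1/M,0\}$, with probabilities
$$\pi_\theta(1)=\theta q,\qquad\pi_\theta(-1/M)=\theta Mq,\qquad\pi_\theta(0)=1-\theta(M+1)q.$$
We write $\mathbb E_\theta$ for the expectation over the types, and note that $\mathbb E_\theta z_v=0$. For complex $\theta$ the same formulas define formal weights. Let $S$ and $S'$ be the sets of vertices of types $1$ and $-1/M$.

**Balanced rows.** A *balanced row* is a random 0-1 vector with $k$ coordinates of type 1 and $Mk$ coordinates of type $-1/M$, generated as follows.

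1. Draw $N$ from the binomial distribution $\operatorname{Bin}((M+1)k,p)$.
2. Round $N/(M+1)$ at random to a neighboring integer $N_1$, preserving its expectation.
3. Place $N_1$ ones uniformly in the first block and $N_2=N-N_1$ ones uniformly in the second.

Given $N$, every coordinate equals 1 with probability $N/((M+1)k)$. Thus each coordinate has the same joint distribution with $N$ as it would in a row of independent bits.

Normalize the coordinates as we did the edges. For $j\le k$, let $w(a_1,\dots,a_j)$ be the expectation of $\chi_{i_1}\cdots\chi_{i_j}$ for distinct coordinates of types $a_1,\dots,a_j$. Set $w=0$ if some $a_i=0$.

**Lemma 3.2.** *For $1\le j\le k$ the following hold.*

*(a) $|w(a_1,\dots,a_j)|\le(ej/k)^{j/2}$.*

*(b) $w(a_1)=0$. Moreover, if $a_1$ is fixed and $a_2,\dots,a_j$ are the types of independent uniformly random coordinates, then $|\mathbb E\,w(a_1,\dots,a_j)|\le(j^2/k)(ej/k)^{j/2}$.*

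*(c) $k\,w(a_1,a_2)=-a_1a_2/(1+1/M)+O(1/(kp))$.*

*Proof.* (a) For complex $u,v$, let $F=\prod(1+u\chi_i)\prod(1+v\chi_i)$, where the two products run over the two blocks. Given $N$, the number $|F|$ is an exponential function of $N_1$ (or a limit of such functions), and hence is convex in $N_1$. Among integer-valued variables with a given mean, random rounding minimizes the expectation of every convex function. So $\mathbb E|F|$ is at most its value for independent bits, which is at most $(1+|u|^2)^{k/2}(1+|v|^2)^{Mk/2}$.

Suppose that $b$ of the $a_i$ equal 1, and $b'=j-b$ of them equal $-1/M$. The coefficient of $u^bv^{b'}$ in $\mathbb EF$ is $\binom kb\binom{Mk}{b'}w$. Apply Cauchy's estimate with $|u|^2=b/k$ and $|v|^2=b'/(Mk)$, and use $\binom kb\ge(k/b)^b$ and its analog for the second block. This gives
$$|w|\le(eb/k)^{b/2}\,(eb'/(Mk))^{b'/2}\le(ej/k)^{j/2}.$$

(b) Fix a coordinate $i$. The sum of $\prod_{i'\in J}\chi_{i'}$ over all $j$-sets $J\ni i$ depends only on $N$ and on coordinate $i$. Its expectation is therefore the same as for independent bits, namely 0. So $w$ has mean 0 conditioned on the $j-1$ random coordinates being distinct from each other and from $i$. This condition fails with probability at most $j^2/k$, and then we use (a).

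(c) Write $N_1=N/(M+1)+\zeta$, where $|\zeta|\le1$ and $\mathbb E[\zeta\mid N]=0$. Let $\bar p=p(1-p)$. Computing the second moments in two ways gives
$$\begin{aligned}\operatorname{Var}N_1&=\tfrac{1}{M+1}k\bar p+O(1)=k\bar p\,\big(1+(k-1)\,w(1,1)\big),\\ \operatorname{Cov}(N_1,N_2)&=\tfrac{M}{M+1}k\bar p+O(1)=Mk^2\bar p\;w(1,-\tfrac1M),\\ \operatorname{Var}N_2&=\tfrac{M^2}{M+1}k\bar p+O(1)=Mk\bar p\,\big(1+(Mk-1)\,w(-\tfrac1M,-\tfrac1M)\big).\end{aligned}$$
Solving for $w$ proves the claim. □

**The planted graph.** Call the type vector $z$ *good* if $(1-2\delta)qn\le|S|\le k$ and $|S'|\le Mk$. For $\theta\in[1-\delta,1]$, the Chernoff bound gives
$$\mathbb P[z\text{ is not good}]\le3\exp\big(-\sqrt{n/p}\,/C\big).\tag{3}$$
To sample from $\mathcal P_\theta$, draw $z$ conditioned on being good, and then make the following independent choices.

- Two vertices $u,v\in S\cup S'$ are joined with probability $p(1-z_uz_v)$.
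- Two vertices of type 0 are joined with probability $p$.
- Each vertex of type 0 draws a balanced row. Its edges to $S$ are read from the first $|S|$ coordinates of the first block, and its edges to $S'$ from the first $|S'|$ coordinates of the second block.

The set $S$ is independent, and $|S|\ge2(1-5\delta)\sqrt{n/p}$.

For a vertex of type $b$ whose neighbors have types $a_1,\dots,a_j$, define
$$\psi(b;a_1,\dots,a_j)=\begin{cases}\sigma^{j/2}\,(\sqrt{-1}\,b)^{|\{i:\,a_i\ne0\}|}&\text{if }b\ne0,\\ \sigma^{-j/2}\,w(a_1,\dots,a_j)&\text{if }b=0.\end{cases}$$
For $|H|\le D$ and any $z$, let $c_H(z)$ be the product of these factors over the vertices of $V(H)$, with neighbors taken in $H$. An edge $uv$ inside $S\cup S'$ contributes $-\sigma z_uz_v$ to this product. On an edge between $S\cup S'$ and a vertex of type 0, the powers of $\sigma$ cancel. Hence $c_H$ is real, and
$$\mathbb E[\chi_H(G)\mid z]=c_H(z)\qquad\text{for every good }z.\tag{4}$$

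**Long paths.** Let $Q_\theta$ be the $9\times9$ matrix, indexed by ordered pairs of types, with
$$Q_\theta\big((a,b),(b,a')\big)=\sqrt n\,\pi_\theta(b)\,\psi(b;a,a')$$
and with all other entries 0. The next lemma is the source of the constant 2.

**Lemma 3.3.** *There are $\rho<1$ and a connected open set $\Omega$ with $[0,1]\subseteq\Omega\subseteq\{|\theta|<2\}$, depending only on $\delta$, such that the following holds when $d_0$ is large enough. For all $\theta\in\Omega$ and $L\ge0$, every entry of $Q_\theta^L$ has absolute value at most $C\rho^L$.*

*Proof.* The entries with $b\ne0$ do not depend on $n$ or $p$. By Lemma 3.2(c), the entries with $b=0$ tend to $-(\beta/\lambda)aa'$ as $np\to\infty$, uniformly for $|\theta|\le2$. Call the limit matrix $Q_\theta^*$.

For $L\ge3$, the trace of $(Q^*_\theta)^L$ is a sum over cyclic words of types of length $L$ with no two consecutive zeros. Each letter $b\ne0$ collects one factor $b$ from each side, and
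$$\sum_{b\ne0}\sqrt n\,\sigma\,\pi_\theta(b)\,b^2=\theta\lambda.$$
So a nonzero letter followed by a nonzero letter has weight $-\theta\lambda$. A nonzero letter together with a zero that follows it has weight $\theta\lambda\cdot(-\beta/\lambda)=-\theta\beta$. The trace is thus the weighted number of tilings of the $L$-cycle by pieces of lengths 1 and 2 with these two weights. This number is $\zeta_1^L+\zeta_2^L$, where $\zeta_1,\zeta_2$ are the roots of
$$\zeta^2+\theta\lambda\zeta+\theta\beta=0.$$
Hence every nonzero eigenvalue of $Q_\theta^*$ is one of these roots. Since $\lambda^2\le4\beta$, for $\theta\in[0,1]$ both roots have absolute value $\sqrt{\theta\beta}$.

Fix $\rho$ with $\sqrt\beta<\rho<1$. All matrices in some neighborhood of the compact set $\{Q^*_\theta:\theta\in[0,1]\}$ have their eigenvalues inside the circle $|\zeta|=\rho$, and have uniformly bounded resolvents on that circle. Cauchy's integral formula bounds the entries of their $L$-th powers by $C\rho^L$. This neighborhood contains $Q_\theta$ when $\theta$ is close enough to $[0,1]$ and $d_0$ is large enough. □

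**Summing over all graphs.** For $U\subseteq V(H)$, we fix the types in $U$ and average over the rest. Define
$$Z_\theta(H,U)=\max_{z_U}\Big|\sum_{z_{V(H)\setminus U}}c_H(z)\prod_{v\in V(H)\setminus U}\pi_\theta(z_v)\Big|.$$
Fix $0<\gamma<1$ with $(1+\gamma)\rho^2<1$.

**Lemma 3.4.** *If $c_0$ is small enough and $d_0$ is large enough, then for every $\theta\in\Omega$ and every $U\subseteq[n]$,*
$$\sum_{H:\ U\subseteq V(H),\ |H|\le D}(1+\gamma)^{|V(H)|}\,\gamma^{-|U|}\,Z_\theta(H,U)^2\le C.$$

*Proof.* Call a vertex of $H$ a *leaf* if it has degree 1 and is not in $U$. Suppose that a leaf $u$ is adjacent to $v$, and that $z_v\ne0$. Then the sum over $z_u$ vanishes. Indeed, $z_u=0$ gives the factor $w(z_v)=0$, and the other two types give a multiple of $\sum_b\pi_\theta(b)b=0$. So only terms with $z_v=0$ survive. In particular, $Z_\theta(H,U)=0$ if two leaves are adjacent, and we discard such graphs.

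Call a non-leaf vertex a *node* if it is in $U$, or is adjacent to a leaf, or has degree at least 3. For a node $v$, let $l_v$ be its number of leaf neighbors and $j_v$ its number of other neighbors. Every vertex that is neither a leaf nor a node has degree 2. Hence $H$ consists of the nodes, their leaves, some cycle components without nodes, and $h=\frac12\sum_vj_v$ *threads*. A thread is a path, possibly closed, between two nodes, with no node in its interior. The *length* $L$ of a thread or cycle is its number of non-node vertices.

Set $s_v=j_v-2$ if $v\notin U$ and $j_v\ge2$, and $s_v=j_v$ for all other nodes. A node of the first kind has $j_v+l_v\ge3$. So every node satisfies
$$s_v+l_v\ge(j_v+l_v)/3\qquad\text{and}\qquad j_v+l_v\ge1.\tag{5}$$

*The weight of one graph.* We claim that
$$n^{|V(H)\setminus U|}\,Z_\theta(H,U)^2\le\prod_{\text{nodes }v}C^{j_v+l_v}(j_v+l_v)!\;p^{s_v/2}(np)^{-l_v/2}\prod_{\text{threads and cycles}}C\rho^{2L}.\tag{26}$$

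To prove this, attach a factor $\sqrt n$ to every vertex outside $U$. Fix the type of each node and of each of its non-leaf neighbors. There are at most $3^{j_v}$ choices for the neighbors of $v$. Summing over the remaining types on a thread gives an entry of $Q_\theta^L$, and summing over a cycle gives $\operatorname{tr}Q_\theta^L$. Both are bounded by Lemma 3.3.

It remains to bound the square of the factor of a node $v$, together with its leaves. Write $j=j_v$, $l=l_v$ and $j'=j+l$. We use $\sigma k=\Theta(\sqrt n)$ and $1/n\le p$.

- If $z_v\ne0$, then only $l=0$ contributes, and $|\psi|^2\le\sigma^j\le C^jp^{j/2}$. If $v\notin U$ there is a further factor $n|\pi_\theta(z_v)|^2\le C/p$, and in this case $j\ge3$.
- If $z_v=0$, Lemma 3.2(a) gives $|\psi|^2\le C^{j'}j'!\,n^{-j'/2}$. Each leaf must have a nonzero type, and it contributes at most $(\sqrt n\,|\theta|(M+1)q\,\sigma^{1/2})^2\le Cp^{-1/2}$. The total is at most $C^{j'}j'!\,n^{-j/2}(np)^{-l/2}$. If $v\notin U$ there is a further factor $n|\pi_\theta(0)|^2\le Cn$. This is as claimed when $j\ge2$.
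- If $z_v=0$, $v\notin U$ and $j\le1$, we also use cancellation. Up to the factor $(\theta(M+1)q)^l$, the sum over the types of the leaves is the average in Lemma 3.2(b). It therefore gains the factor $(j'^2/k)^2\le C^{j'}p/n$, which offsets the factor $Cn$.

This proves the claim.

*Counting the graphs.* Suppose that $H$ has $\nu$ nodes outside $U$ and $\nu''$ cycle components without nodes. Order these nodes, order the cycles, and at each node order its leaves and its other edges. This can be done in $\nu!\,\nu''!\prod_vj_v!\,l_v!$ ways.

An ordered graph has a *pattern*. It consists of $\nu$, $\nu''$, the pairs $(j_v,l_v)$, the matching of the $2h$ thread ends, and the lengths of the threads and cycles. At most $n^{|V(H)\setminus U|}$ ordered graphs have a given pattern. So the sum in the lemma is at most the sum, over all patterns, of the claimed weight multiplied by
$$\frac{(1+\gamma)^{|V(H)|}\,\gamma^{-|U|}}{\nu!\,\nu''!\prod_vj_v!\,l_v!}.$$

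We have $(j_v+l_v)!\le2^{j_v+l_v}j_v!\,l_v!$. Since $(1+\gamma)\rho^2<1$, summing over the length of a thread gives a constant, which we absorb into $C^{j_v}$. Summing over the number and the lengths of the cycles gives a factor of at most $e^C$.

There are at most $(2h)^h$ matchings, and $h\le D$. Let $\nu'$ be the number of nodes outside $U$ with $j_v\ge2$, so that $h-\nu'=\frac12\sum_vs_v\ge0$. Using $(2h)^{\nu'}/\nu'!\le e^{2h}$, we get
$$\frac{(2h)^h}{\nu!}\le e^{2h}(2h)^{h-\nu'}\le\prod_ve^{j_v}(2D)^{s_v/2}.$$

Let $\tau=\max(2c_0,1/d_0)^{1/2}$. By (5), each node now contributes at most
$$C^{j_v+l_v}(2pD)^{s_v/2}(np)^{-l_v/2}\le(C\tau^{1/3})^{j_v+l_v}.$$
If $\tau$ is small enough, the sum of this bound over all $(j_v,l_v)\ne(0,0)$ is at most $\gamma/2$. The whole sum is then at most
$$e^C\,\gamma^{-|U|}(\gamma/2)^{|U|}\sum_{\nu\ge0}(\gamma/2)^\nu\le2e^C.\qquad\square$$

*Proof of Theorem 3.2.* Let $\theta\in[1-\delta,1]$, and let $A$ be any real function of $z$. Write $A=\sum_UA_U$ for its orthogonal (Efron–Stein) decomposition with respect to the independent types. The component $A_U$ depends only on $z_U$, and it is orthogonal to $c_H$ unless $U\subseteq V(H)$. Hence
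$$|\mathbb E_\theta[Ac_H]|\le\sum_{U\subseteq V(H)}\|A_U\|_2\,Z_\theta(H,U).$$
Apply the Cauchy–Schwarz inequality with the weights $\gamma^{|U|}$, whose sum is $(1+\gamma)^{|V(H)|}$. Then sum over $H$ and use Lemma 3.4. This gives
$$\sum_{|H|\le D}\big(\mathbb E_\theta[Ac_H]\big)^2\le C\sum_U\|A_U\|_2^2=C\,\mathbb E_\theta A^2.\tag{6}$$

Let $A_0=1_{\text{good}}/\mathbb P[\text{good}]$. By (3), we may assume that $A_0\le2$. By (4),
$$\mathbb E_{\mathcal P_\theta}[a(S)f(G)]=\sum_H\hat f(H)\,\mathbb E_\theta[A_0\,a(S)\,c_H].$$
Part (i) now follows from (6).

For part (ii), let $\varphi(\theta)=\sum_H\hat f(H)\,\mathbb E_\theta c_H$, which is a polynomial in $\theta$. Lemma 3.4 with $U=\emptyset$ gives $|\varphi|\le C\|f\|_2$ on $\Omega$. At $\theta=0$ all types are 0, so only $H=\emptyset$ contributes and $\varphi(0)=\mathbb Ef(G_{n,p})$. Finally, (6) with $A=A_0-1$ bounds $|\varphi(\theta)-\mathbb E_{\mathcal P_\theta}f|$ by $C\,\mathbb P[z\text{ is not good}]^{1/2}\|f\|_2$. By (3) and $\sqrt{n/p}\ge1/p$, this is at most $C_0e^{-c_0/p}\|f\|_2$ when $c_0$ is small enough. □

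## A Deferred proofs

### A.1 Basic properties

*Proof of Lemma 2.1.* The first inequality holds because $\vartheta=\operatorname{las}_1$. Let $A$ be the adjacency matrix and $J$ the all-ones matrix. In the stated range, the operator norm of $A-pJ$ is almost surely at most $(2+o(1))\sqrt{np}$ [Vu07, BBK20]. Let $s_0=\max(\|A-pJ\|,2)/p$.

Take $(x,y)\in K_1$. Let $Y$ be the matrix with diagonal $x$ and off-diagonal entries $y$, and let $s=\sum_ix_i=\operatorname{tr}Y$. Since $Y\succeq xx^T$,
$$2\sum_{ij\in E}|y_{ij}|\ge\langle A,Y\rangle\ge ps^2-\|A-pJ\|\,s\ge ps(s-s_0).$$
If $s\le s_0$, the objective is at most $s_0$. Otherwise $ps\ge2$, and the objective is at most $s-(s-s_0)=s_0$. □

*Proof of Lemma 2.2.* Let $N=(n+1)^t$, and let $y$ satisfy $M_{2t}(y)\succeq0$ and have a nonnegative objective. Each $y_{\{i\}}$ lies in $[0,1]$, so $|y_e|\le n/\Lambda$ for every edge $e$. If $e\subseteq I$ and $|I|\le2t$, the principal minor on $\{e,I\}$ gives $0\le y_I\le y_e$.

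Let $y'$ be obtained from $y$ by setting $y_I=0$ for all non-independent $I$. The rows of $M_t(y')$ indexed by non-independent sets vanish, and $M_t(y')\succeq-(Nn/\Lambda)I$.

Let $y''$ be the moment vector of a uniformly random independent set of size at most $t$. The rows of $M_t(y'')$ indexed by non-independent sets also vanish. On the remaining indices, $M_t(y'')=WW^T/N'$, where $W$ is the inclusion matrix of the $N'\le N$ independent sets of size at most $t$. By Möbius inversion, $W^{-1}$ has entries in $\{0,\pm1\}$. So the least eigenvalue of this block is at least $N^{-3}$.

Since $\Lambda=n^2N^4$, the vector $(1-1/n)y'+y''/n$ is feasible for $\operatorname{las}_t(G)$. Its value is at least $\sum_iy_{\{i\}}-1$. □

*Proof of Lemma 2.3.* For $G\notin\mathcal G$, set $\mu_e(G)=0$ and $B(G)=0$. For $G\in\mathcal G$, apply the minimax theorem over the compact box $[-\Lambda,\Lambda]^{E(G)}$. It gives numbers $\mu_e(G)$ such that
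$$\kappa-\sum_ix_i+\sum_{e\in E(G)}\mu_e(G)\,y_e\ge0\qquad\text{on }K.$$
Set $\mu_e(G)=0$ for non-edges.

Restrict the description of $K$ to the smallest face of the semidefinite cone that contains the affine section. The section then has a positive definite point. By strong duality, every affine function that is nonnegative on the section has the form $\langle X,B\rangle+b$ there, with $B\succeq0$ and $b\ge0$. Let $X_S$ be a point of the section that maps to the point of $S$. Adding one diagonal entry for $b$ gives (2).

It remains to rescale. Restrict all matrices to the span of the ranges of the $B(G)$. Choose $B^*$ of maximum determinant in the convex hull of the $B(G)$. After a congruence on the $B(G)$, and the inverse congruence on the $X_S$, we may assume that $B^*=I$. The derivative of the determinant at $I$ in the direction $B(G)-I$ is nonpositive, so $\operatorname{tr}B(G)\le r+1$. Also, $\operatorname{tr}X_S=\langle X_S,B^*\rangle$ is a convex combination of values of (2), so it is at most $2n^2\Lambda$. Finally, divide each $B(G)$ by $r+1$ and multiply each $X_S$ by $r+1$. □

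### A.2 Polynomial approximation after deleting edges

For $\operatorname{Re}\zeta\ge0$, define $P_\zeta$ on the functions of $G_{n,pe^s}$ by $P_\zeta\chi_H=e^{-\zeta|H|}\chi_H$. For real $\zeta$ this is a symmetric Markov semigroup. We use the theorem of Liskevich and Perelmuter [LP95] that such a semigroup is contractive on the complex space $L^b$ for $|\arg\zeta|\le\arccos|1-2/b|$. For $b=4$ this is the sector $|\arg\zeta|\le\pi/3$. The second half of the proof below follows an argument of Mendel and Naor [MN14], which builds on work of Pisier.

*Proof of Lemma 3.1.* We first write $T_sf=P_{s/10}f'$ with $\|f'\|_4\le1$. On a single edge, $T_s$ maps $\mu+u(\xi-p)$ to $\mu+ue^{-s}(\xi-pe^s)$. Let $T'_s$ map it instead to $\mu+ue^{-9s/10}(\xi-pe^s)$, and let $T'_s$ act in this way on every edge. Then $T_s=P_{s/10}T'_s$.

The fourth moment of $\mu+u(\xi-p)$ is $\mu^4+6\mu^2u^2m_2+4\mu u^3m_3+u^4m_4$, where each central moment $m_j$ is a polynomial of the form $p+O(p^2)$. Along the curve $(pe^s,ue^{-9s/10})$, its derivative at the point $(p,u)$ is
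$$-pu^2\big(4.8\mu^2+6.8\mu u+2.6u^2+O(p)(\mu^2+u^2)\big).$$
The quadratic form is positive definite, since $6.8^2<4\cdot4.8\cdot2.6$. So the derivative is nonpositive when $p$ is at most an absolute constant $p_0$. Thus $T'_s$ is a contraction in $L^4$ on one edge. Applying it to one edge at a time, we see that $f'=T'_sf$ satisfies $\|f'\|_4\le1$.

By duality, it now suffices to bound $|\mathbb E[g\,P_{s/10}f']|$ for real $g$ with $\|g\|_{4/3}\le1$ that is orthogonal to all polynomials of degree at most $\ell$. Let
$$\Phi(\zeta)=\mathbb E[g\,P_\zeta f']=\sum_{|H|>\ell}e^{-\zeta|H|}\,\hat g(H)\,\hat f'(H).$$
We have $|\Phi|\le1$ on the sector $|\arg\zeta|\le\pi/3$. Since $\Phi$ has period $2\pi i$ and $\pi/2<\sqrt3$, the same bound holds on the half-plane $\operatorname{Re}\zeta\ge2$. As a function of $e^{-\zeta}$, $\Phi$ is a polynomial with a zero of order more than $\ell$ at the origin. The Schwarz lemma therefore gives $|\Phi(\zeta)|\le e^{-\ell}$ for $\operatorname{Re}\zeta\ge3$.

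Consider $\Phi(\zeta)\exp(\ell(\zeta/6)^{3/2})$ on the part of the sector where $|\zeta|\le6$. On the two boundary rays, the exponential has absolute value 1. On the boundary arc it has absolute value at most $e^\ell$, and there $\operatorname{Re}\zeta\ge3$. By the maximum principle, the product is bounded by 1 throughout. Taking $\zeta=s/10$ gives $|\Phi(s/10)|\le\exp(-\ell(s/60)^{3/2})$. □
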